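# Spectral Norms Alone Bound the Rademacher Complexity of Smooth Residual Networks and Transformers at Every Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the Rademacher complexity of networks with smooth activations when the only constraint on the weight matrices is on their spectral norms. The main tool is a contraction principle for vector-valued layers that loses neither a width factor nor a logarithm, and so can be iterated through arbitrarily many residual layers. For networks with bounded states and total residual step size $T$, it gives two bounds on $N$ samples. (1) Residual networks and neural ODEs have complexity at most $Ce^{CT}/\sqrt N$, independently of width, depth and input dimension. (2) With attention and layer normalization, the complexity is at most $C_T\sqrt{n/N}$ for input tokens in $\mathbb R^n$, independently of width, depth and sequence length. Lower bounds show that $e^{\Theta(T)}/\sqrt N$ and $\sqrt{n/N}$ are the correct orders.

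## 1 Introduction

A central aim of learning theory is to explain generalization by the size of a network's weights rather than their number. The spectral norm is a natural measure of size, since it controls signal propagation and need not grow with width. Known Rademacher bounds for deep networks, however, require more. Peeling uses Frobenius or row-wise $\ell_1$ norms (Neyshabur et al., 2015; Golowich et al., 2018). Spectrally normalized bounds contain an additional $(2,1)$-norm or Frobenius norm (Bartlett et al., 2017; Magen & Shamir, 2023; arXiv:2612.08890). Bounds for residual networks use path norms (E et al., 2019), or the dimension and the variation of the weights across layers (Marion, 2023). Bounds for Transformers use $(2,1)$-norms or entrywise norms (Edelman et al., 2022; Trauger & Tewari, 2024). For orthogonal matrices, all of these bounds can grow polynomially with width.

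Shilton et al. (2025) propose to remove these factors with an exact bilinear model. They claim an $O(1/\sqrt N)$ bound in terms of spectral norms alone, for ResNets and Transformers among other topologies, and conditions under which it is also independent of depth. The bound is false in that generality. Their Appendix F replaces $\mathbb E\sup_f\sum_{k,l}\epsilon_k\epsilon_lf(x_k)f(x_l)$ by its diagonal terms, a step that would give the rate $1/\sqrt N$ for every uniformly bounded class. In fact, ReLU networks with one hidden layer of width $H$ and unit spectral norms already need $\Omega(H)$ samples (Vardi et al., 2022, Theorem 1).

That lower bound uses the kink of the ReLU. Vardi et al. (2022) also prove that spectral norms suffice in two smooth cases: one hidden layer whose activation is a convergent power series on its whole range, and deep networks with activation $z^k$. Neither case includes a tanh layer of norm greater than $\pi/2$, or a residual network. Residual networks pose a particular difficulty, because a factor $\log N$ lost at each activation can compound to $N^{CT}$ over total step size $T$.

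We address two questions: (1) can a smooth activation be peeled off at constant cost under spectral norm constraints; and (2) how much of the claimed independence of width and depth is true for ResNets and Transformers? Our contributions are as follows.

1. **Contraction principle and exact model (Theorems 1 and 2).** We define a complexity measure for vector-valued layers. A weight matrix multiplies it by at most its spectral norm, and a smooth activation by at most a constant. This leads to an exact representation of networks as mixtures of bilinear models.

2. **Residual networks (Theorem 3).** At every width, depth and input dimension,
$$\mathcal R_N(\mathcal F)\le \frac{Ce^{CT}}{\sqrt N}.$$
This includes gated blocks, ordinary feedforward networks and neural ODEs.

3. **Transformers (Theorem 4).** With attention and normalization, at every width, depth and sequence length,
$$\mathcal R_N(\mathcal F)\le C_T\sqrt{\frac nN}.$$
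A single attention head attains this order, so the worst-case sample complexity is linear in the token dimension.

Several ingredients are classical. Measuring a random function by its best coupling with noise goes back to Fernique (1976), and our scalar contraction step is a coupling version of that of Ledoux & Talagrand (1991). The Poisson identity in Appendix B is a case of the Lévy–Khintchine formula, which Pettie & Wang (2025) use to sketch sums of coordinatewise functions. We also use Fourier representations (Barron, 1993), the Riesz product of Salem & Zygmund (1947), and the coupling of Marton (1986). Unbiased randomized descriptions and mutual information enter generalization bounds in Daniely & Granot (2019) and Xu & Raginsky (2017), respectively.

### 1.1 Mathematical Notations

**Vectors and matrices:** $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. Scalar functions act coordinatewise. The imaginary unit is $\mathrm i$.

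**Probability:** Probability spaces are enlarged when needed. A *fresh* variable is independent of all those defined before it. Entropy $\mathrm H$ and relative entropy $\mathrm{KL}$ use natural logarithms.

**Complexity:** With $\epsilon$ uniform on $\{\pm1\}^N$,
$$\mathcal R_N(\mathcal F)=\sup_{x_1,\dots,x_N\in\mathbb X}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{k=1}^N\epsilon_kf(x_k).$$

**Indexing conventions:** Neurons are indexed by $i$, layers by $j$, samples by $k$ and tokens by $s$.

## 2 Setting and Assumptions

An input is a sequence of $S$ tokens in $\mathbb R^n$. A *block* is a directed acyclic graph with one input node and at most $E$ other nodes, one of which is the output. Each node holds $S$ vectors of a common, arbitrary width. It applies one of the following operations to its parents $h,h',h''$.

| Node | Value at token $s$ |
|---|---|
| Affine | $Wh_s+b_s$ |
| Sum | $h_s+h'_s$ |
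| Activation | $\sigma(h_s)$ |
| Normalization | $h_s/\sqrt{\eta+\Vert h_s\Vert^2}$ |
| Attention | $\sum_{s'}\pi_{ss'}e^{\langle h_s,h'_{s'}\rangle}h''_{s'}\big/\sum_{s'}\pi_{ss'}e^{\langle h_s,h'_{s'}\rangle}$ |

Here $\eta>0$ is fixed and $\pi$ is a fixed stochastic matrix, such as a uniform or causal mask. Concatenation is a sum of zero-padded vectors. Coordinatewise products are obtained from $\sigma(z)=z^2$ by polarization.

A network of depth $D$, with blocks $B^{[j]}$ and fixed step sizes $\delta_j\ge0$, computes
$$h^{[0]}=x,\qquad h^{[j]}=U^{[j]}h^{[j-1]}+\delta_jB^{[j]}(h^{[j-1]}),\qquad f(x;\Theta)=\langle u,h^{[D]}_S\rangle,\tag{1}$$
where $U^{[j]}$ acts on each token. Put $T=\sum_j\delta_j$. The parameter $\Theta$ consists of $u$ and all matrices and biases. We assume:

1. **Bounded inputs:** $\mathbb X$ is the set of inputs whose tokens have norm at most 1.
2. **Spectral constraints:** $\|u\|,\|U^{[j]}\|\le1$, and $\|W\|,\|b_s\|\le\omega$ at every affine node.
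3. **Smooth activations:** every activation belongs to a fixed finite set $\Sigma\subset C^4(\mathbb R)$ and vanishes at 0.
4. **Bounded states:** $\|h_s^{[j]}(x)\|\le r$ for all $j$, $s$ and $x\in\mathbb X$.

For a fixed architecture, let $\mathbb W$ be the set of parameters satisfying these assumptions, and let $\mathcal F=\{f(\cdot;\Theta):\Theta\in\mathbb W\}$. The architecture is *plain* if $S=1$ and it has no normalization or attention nodes.

Throughout, **$C$ denotes a constant depending only on $E,\omega,r,\eta$ and $\Sigma$**, whose value may change from line to line. In particular, every vector at every node has norm at most $C$.

If the activations are Lipschitz, each block grows at most linearly. Assumption 4 then holds automatically, with $r$ depending only on $E,\omega,\Sigma$ and $T$.

### 2.1 Characterization of Neural Activations

Assumption 3 admits tanh, GELU, SiLU, and centered sigmoid and softplus. We describe an activation by its effect on a complexity measure for *random* functions. The randomness has two sources: the parameter that best fits the Rademacher signs, and auxiliary variables introduced in the proofs.

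**Definition 1 (Tests).** Let $F$ be a random real function on $\mathbb X$ with square-integrable values, measurable with respect to a $\sigma$-field $\mathcal A$. A *test* consists of:

- an integer $d\ge1$ and finitely many fixed points $y_k\in\mathbb X$ whose tokens span a space of dimension at most $d$;
- a random vector $c$ with $\mathbb E\|c\|^2\le1$;
- a uniform sign vector $\epsilon$ independent of $c$.

The pair $(c,\epsilon)$ may be coupled with $F$ in any way. The test is *flat* if $\mathbb E[c_k^2\mid\mathcal A]\le\bar c_k^2$ for constants with $\sum_k\bar c_k^2\le1$. Define
$$\mathsf w(F)=\sup\frac1{\sqrt d}\,\mathbb E\sum_k\epsilon_kc_kF(y_k),$$
where the supremum is over all tests. Define $\mathsf w^\flat(F)$ in the same way using flat tests.

Both quantities depend only on the law of $F$, and not on $\mathcal A$. Indeed, $(c,\epsilon)$ can be redrawn from its conditional law given $(F(y_k))_k$ using fresh randomness. This preserves the value of a test, and makes a flat test flat relative to all previously defined variables.

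From now on, $\Theta$ is a random element of $\mathbb W$ taking finitely many values.

**Definition 2 (Probes).** A *probe* is a random vector $\xi$ with finite fourth moments, jointly distributed with $\Theta$. Put
$$m_q(\xi)=\max_\theta\sup_{\|v\|=1}\mathbb E\big[|\langle\xi,v\rangle|^q\mid\Theta=\theta\big]^{1/q},\qquad[\xi]=\sqrt{m_2(\xi)m_4(\xi)}.$$
For a function $h:\mathbb X\to\mathbb R^H$ determined by $\Theta$, let $\mathsf I(h)$ be the least constant such that
$$\mathsf w(\langle\xi,h\rangle)\le\mathsf I(h)\,[\xi]\quad\text{for every probe }\xi.$$
Define $\mathsf I^\flat$ from $\mathsf w^\flat$ in the same way.

A vector of fresh signs has Euclidean norm $\sqrt H$, but $[\xi]\le2$. Probes can therefore read every neuron at once at constant cost.

**Theorem 1 (Contraction principle).** *Let $h,h',W,b$ be determined by $\Theta$, with $\|W\|,\|b\|\le\omega$. Then*
$$\mathsf I(x\mapsto x_s)\le1,\qquad \mathsf I(h+h')\le\mathsf I(h)+\mathsf I(h'),\qquad\mathsf I(Wh)\le\omega\,\mathsf I(h),\qquad\mathsf I(b)\le\omega.\tag{2}$$
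*If $\|h\|\le R$ on $\mathbb X$, and $\sigma\in C^3(\mathbb R)$ satisfies $\sigma(0)=0$, then*
$$\mathsf I(\sigma(h))\le C_{\sigma,R}\,\mathsf I(h),\tag{3}$$
*where $C_{\sigma,R}$ depends only on $\sigma$ and $R$. The same statements hold for $\mathsf I^\flat$.*

The proof is in Appendix B. It writes a sum of nonlinearities over arbitrarily many neurons in terms of the characteristic function of one linear probe. Scalar contraction then applies to that probe.

## 3 Neural Networks as Mixtures of Bilinear Models

A bilinear model pairs a factor depending only on the parameters with a factor depending only on the data. We allow the data factor to depend on the parameters through a bounded scalar function, and we record the complexity of that function.

**Definition 3 (Representations).** A matrix-valued function $G$ on $\mathbb X$, determined by $\Theta$, has an *$(M,Q)$-representation* if it is a finite sum
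$$G(x)=\sum_\alpha\mathbb E[A_\alpha\,a_\alpha(x)\mid\Theta].\tag{4}$$
Here the $A_\alpha$ are random matrices that do not depend on $x$, the $a_\alpha$ are random scalar functions, and there are constants $M_\alpha$ with
$$\|A_\alpha\|\le M_\alpha,\qquad|a_\alpha|\le1,\qquad\sum_\alpha M_\alpha\le M,\qquad\sum_\alpha M_\alpha\mathsf w(a_\alpha)\le Q.$$
A *flat* representation uses $\mathsf w^\flat$ in place of $\mathsf w$.

Write $\tilde x_s=(x_s,1)$. A vector-valued function has an *$(M,Q)$-expansion* if it equals $\sum_sG_s(x)\tilde x_s$, where each $G_s$ has a flat $(M_s,Q_s)$-representation, $\sum_sM_s\le M$ and $\sum_sQ_s\le Q$.

**Theorem 2 (Exact model).** *Under assumptions 1–4:*

*(a) For a plain network, $\nabla_xf$ has an $(M,Q)$-representation with $M+Q\le Ce^{CT}$.*

*(b) For any network (1), each $h_s^{[D]}$ has an $(M,Q)$-expansion with $M+Q\le\exp(Ce^{CT})$.*

The proof is in Appendix D. A Riesz product represents each diagonal matrix $\operatorname{diag}(\sigma'(h))$, and representations can be added and multiplied.

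## 4 Rademacher Complexity Bounds

**Theorem 3 (Plain networks).** *For every plain architecture satisfying assumptions 1–4, at every width, depth and input dimension,*
$$\mathcal R_N(\mathcal F)\le\frac{Ce^{CT}}{\sqrt N}.$$

Theorem 1 alone gives a bound of order $\sqrt{d/N}$ for data in a $d$-dimensional subspace. To remove $d$, we reveal the principal components of the sample in groups of $1,2,4,\dots$ and integrate the gradient along each group. The cost of each group's dimension is offset by the size of its eigenvalues. The matrices in (4) do not depend on $x$, so the groups combine by orthogonality and no logarithm appears.

**Theorem 4 (Attention and normalization).** *For every architecture satisfying assumptions 1–4, at every width, depth and sequence length,*
$$\mathcal R_N(\mathcal F)\le\exp(Ce^{CT})\sqrt{\frac nN}.$$

Both theorems are proved in Appendix E. They give uniform generalization bounds for Lipschitz losses in the usual way (Bartlett & Mendelson, 2002).

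### 4.1 Generalizations and Standard Topologies

Taking $U^{[j]}=0$ and $\delta_j=1$ gives ordinary feedforward networks, with the bound $C^D/\sqrt N$. Taking $U^{[j]}=I$ and $\delta_j=T/D$ gives residual networks such as
$$h^{[j]}=h^{[j-1]}+\tfrac TD\,V^{[j]}\sigma\big(W^{[j]}h^{[j-1]}+b^{[j]}\big).$$
Their bound does not depend on $D$. No smallness of $\omega$ or $T$ is required, and weights in different layers may be unrelated. We can therefore pass to infinite depth.

**Corollary 5 (Neural ODEs).** *Let $B$ be a plain block. Consider the functions $x\mapsto\langle u,h(T)\rangle$, where $\dot h=B(h;\theta(t))$, $h(0)=Ux$ and $\|u\|,\|U\|\le1$. Let $\theta$ range over the piecewise continuous weights that satisfy assumption 2 and keep all trajectories from $\mathbb X$ in the ball of radius $r$. This class has $\mathcal R_N\le Ce^{CT}/\sqrt N$.*

Theorem 4 covers Transformer blocks with a bounded number of heads, including masks, learned positional biases and gated feedforward layers. The next result shows that the two bounds have the right form.

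**Proposition 6 (Lower bounds).**

*(a) Let all $\delta_j\le1$ and $n\ge N$. There is a plain tanh architecture with $E=4$, $\omega=2$ and $r=1$ for which*
$$\mathcal R_N(\mathcal F)\ge\min\{1/2,\ e^{T/3}/\sqrt N\}.$$

*(b) There is an architecture with one attention head, $S=E=2$ and $D=T=\omega=r=1$ for which*
$$\mathcal R_N(\mathcal F)\ge\tfrac1{25}\sqrt{\min\{n-1,N\}/N}.$$

Proofs are in Appendix F. Part (b) shows that spectral norms cannot give a dimension-free bound for attention, although attention is smooth.

## 5 Conclusions

For smooth residual networks with bounded states and total step size, spectral norms give the rate $1/\sqrt N$ at every width, depth and dimension. With attention and normalization, the sharp rate is $\sqrt{n/N}$.

The constants depend on the state radius and the activations, and we have not optimized them. We do not know whether the double exponential in Theorem 4 is necessary. Our normalization maps into the unit ball, so a LayerNorm gain of $\sqrt H$ would count toward $\omega$. Kronecker products of two wide nodes, which Shilton et al. (2025) also allow, are not covered.

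# A Properties of the Complexity Measures

Appendices A and B apply both to $(\mathsf w,\mathsf I)$ and to $(\mathsf w^\flat,\mathsf I^\flat)$.

**Lemma 7.**

*(a) $\mathsf w$ is absolutely homogeneous, is subadditive for sums and absolutely convergent integrals, and vanishes on deterministic functions.*

*(b) $\mathsf w(\mathbb E[F\mid\mathcal G])\le\mathsf w(F)$ for every $\sigma$-field $\mathcal G$.*

*(c) If $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\mathsf w(\varphi(F))\le L\,\mathsf w(F)$.*

*(d) If $(F,G)$ takes values in a compact set $K$ and $\varphi$ is smooth near $K$, then $\mathsf w(\varphi(F,G))\le C_{\varphi,K}(\mathsf w(F)+\mathsf w(G))$. If $|F|,|G|\le1$, then $\mathsf w(FG)\le2\mathsf w(F)+2\mathsf w(G)$.*

*Proof.* (a) The value of a test is linear in $F$, changes sign with $\epsilon$, and vanishes on deterministic functions because $\mathbb E\epsilon_kc_k=0$.

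(b) Put $\bar F=\mathbb E[F\mid\mathcal G]$. Given a test for $\bar F$, redraw $(c,\epsilon)$ from its conditional law given $(\bar F(y_k))_k$, using fresh randomness. This preserves its value on $\bar F$, and preserves flatness. The new test has the same value on $F$ as on $\bar F$.

(c) Assume $L=1$. Fix a test and an index $k$, and write $F_k=F(y_k)$. Let $\mathcal G$ be generated by $c$ and $(\epsilon_l)_{l\ne k}$, and let $m$ be a conditional median of $F_k$ given $\mathcal G$. Put
$$\epsilon'_k=\operatorname{sgn}(c_k)\operatorname{sgn}(F_k-m).$$
Take $\operatorname{sgn}(c_k)=1$ when $c_k=0$, and break ties $F_k=m$ randomly so that $\epsilon'_k$ is uniform given $\mathcal G$. Since $\epsilon_k$ is also uniform given $\mathcal G$,
$$\mathbb E\,\epsilon_kc_k\varphi(F_k)=\mathbb E\,\epsilon_kc_k\big(\varphi(F_k)-\varphi(m)\big)\le\mathbb E\,|c_k||F_k-m|=\mathbb E\,\epsilon'_kc_kF_k.$$
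After replacing $\epsilon_k$ by $\epsilon_k'$, the sign vector is still uniform and independent of $c$. The other summands and $c$ are unchanged. Repeat this for each $k$.

(d) After multiplying $\varphi$ by a cutoff, Fourier inversion gives $\varphi(z)=\int\cos(\langle t,z\rangle+\beta(t))\,\nu(dt)$ on $K$, for a finite positive measure with $\int\|t\|\,\nu(dt)<\infty$. Apply (a) and (c). For the product, use $4FG=(F+G)^2-(F-G)^2$ and the fact that $z^2$ is 4-Lipschitz on $[-2,2]$. ∎

# B Proof of Theorem 1 – Contraction Principle

## B.1 Linear Operations

Fix a test, and let $P$ project onto the span of its tokens. Then $\mathbb E\|P\xi\|^2\le d\,m_2(\xi)^2$. Since $\epsilon$ and $c$ are independent, $\mathbb E\|\sum_k\epsilon_kc_ky_{k,s}\|^2\le1$. Cauchy–Schwarz and $m_2(\xi)\le[\xi]$ give the first inequality in (2).

The bound for $b$ follows in the same way from $\mathbb E\langle\xi,b\rangle^2\le\omega^2m_2(\xi)^2$. Subadditivity is Lemma 7(a). Finally, $\langle\xi,Wh\rangle=\langle W^{\mathrm T}\xi,h\rangle$ and $m_q(W^{\mathrm T}\xi)\le\omega\,m_q(\xi)$.

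## B.2 Sums over Neurons

**Lemma 8.** *Let $h$ be determined by $\Theta$, with $\|h\|\le R$. Let $\rho\in C^3(\mathbb R)$ satisfy $\rho(0)=\rho'(0)=0$. Let $J$ be a random set of neurons with $\Pr(i\in J\mid\Theta)\le p$ for every $i$. Then*
$$\mathsf w\Big(\sum_{i\in J}\rho(h_i)\Big)\le C_{\rho,R}\;p^{3/8}\,\mathsf I(h).$$

*Proof.* For $t\in\mathbb R$, put
$$Z_t=\sum_{i\in J}\big(e^{\mathrm ith_i}-1-\mathrm ith_i\big),\qquad\kappa=\frac1{1+t^2R^2}.$$
Then $|Z_t|\le t^2R^2/2$, so $|\kappa Z_t|\le1/2$. Take fresh independent Poisson variables $\Pi_i$ of mean $\kappa$, and set $\zeta_i=1_{\{i\in J\}}(\Pi_i-\kappa)$. Their characteristic functions give
$$\mathbb E\big[e^{\mathrm it\langle\zeta,h\rangle}\mid\Theta,J\big]=e^{\kappa Z_t}.\tag{5}$$

For a unit vector $v$, put $V=\sum_{i\in J}v_i^2\le1$. Given $(\Theta,J)$, the second moment of $\langle\zeta,v\rangle$ is $\kappa V$, and its fourth moment is
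$$3\kappa^2V^2+\kappa\sum_{i\in J}v_i^4\le4\kappa V.$$
Since $\mathbb E[V\mid\Theta]\le p$, we obtain $[\zeta]\le2(\kappa p)^{3/8}$.

By (5) and Lemma 7(b,c), the real and imaginary parts of $e^{\kappa Z_t}$ each have $\mathsf w$ at most $2|t|(\kappa p)^{3/8}\mathsf I(h)$. The principal logarithm is smooth near the fixed compact set $\{e^z:|z|\le1/2\}$. Lemma 7(d) therefore gives an absolute constant $C_0$ with
$$\mathsf w(\operatorname{Re}Z_t)+\mathsf w(\operatorname{Im}Z_t)\le C_0\,|t|\,(1+t^2R^2)^{5/8}\,p^{3/8}\,\mathsf I(h).\tag{6}$$

Multiply $\rho$ by a smooth cutoff equal to 1 on a neighborhood of $[-R,R]$, and write the result as $\int\hat\rho(t)e^{\mathrm itz}\,dt$. By Plancherel, $(1+|t|)^3\hat\rho\in L^2$. Hence $\int(1+|t|)^{9/4}|\hat\rho(t)|\,dt<\infty$ by Cauchy–Schwarz. Because $\rho(0)=\rho'(0)=0$,
$$\sum_{i\in J}\rho(h_i)=\int\hat\rho(t)Z_t\,dt.$$
Integrating (6) against $|\hat\rho|$ proves the lemma. ∎

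## B.3 Activations

Write $\sigma(z)=\sigma'(0)z+\rho(z)$. The linear term contributes $|\sigma'(0)|\,\mathsf I(h)$. Let $\xi$ be a nonzero probe, and put $a=m_2(\xi)$ and $b=m_4(\xi)$. Then
$$\langle\xi,\rho(h)\rangle=\int_0^\infty\Big(\sum_{i:\,\xi_i>\tau}\rho(h_i)-\sum_{i:\,\xi_i<-\tau}\rho(h_i)\Big)\,d\tau.$$
By Markov's inequality, Lemma 8 applies to both sums with $p(\tau)=\min\{a^2/\tau^2,\,b^4/\tau^4\}$. Moreover,
$$\int_0^\infty p(\tau)^{3/8}\,d\tau=\int_0^{b^2/a}(a/\tau)^{3/4}\,d\tau+\int_{b^2/a}^\infty(b/\tau)^{3/2}\,d\tau=6\sqrt{ab}=6[\xi].$$
Thus $\mathsf I(\rho(h))\le12\,C_{\rho,R}\,\mathsf I(h)$, which proves (3). ∎

# C Rounding and Decoupling

Tests require signs that are independent of their weights. The following lemma restores this independence when the weights depend on a low-dimensional random vector.

**Lemma 9.** *Let $v$ be a random vector in a fixed space of dimension at most $d$, with $\mathbb E\|v\|^2\le d$. In an orthonormal basis of that space, round each coordinate independently and without bias to an adjacent integer, using fresh randomness. Call the result $z$.*

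*(a) Given all earlier variables, $z$ has mean $v$, and $\langle z,y\rangle$ has variance at most $\|y\|^2/4$ for every fixed $y$. Also $\mathbb E\|z\|^2\le5d/4$.*

*(b) Let $\epsilon$ be a uniform sign vector independent of a random vector $c^0$, and let $c$ be a function of $(c^0,z)$. There is a uniform sign vector $\epsilon'$, independent of $(c^0,z)$, such that*
$$\mathbb E\sum_k|c_k|\,|\epsilon_k-\epsilon'_k|\le2\sqrt d\,\big(\mathbb E\|c\|^2\big)^{1/2}.$$

*Proof.* Part (a) holds because the rounding errors are conditionally independent and have variance at most $1/4$.

Compare the law of $z$ with the lattice distribution proportional to $e^{-\|z\|^2}$. Nonnegativity of relative entropy gives
$$\mathrm H(z)\le\mathbb E\|z\|^2+d\log\sum_{l\in\mathbb Z}e^{-l^2}\le2d.$$

Marton's inequality states that any law $\nu$ on $\{\pm1\}^N$ has a coupling $(\epsilon,\epsilon')$ with the uniform law $\nu_0$ such that
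$$\sum_k\Pr(\epsilon_k\ne\epsilon'_k)^2\le\tfrac12\mathrm{KL}(\nu\,\|\,\nu_0).$$
It follows by coupling successive coordinates maximally, then applying Pinsker's inequality and the chain rule.

Apply it to the conditional law of $\epsilon$ given $(c^0,z)$, and let $K$ be the corresponding relative entropy. Then $\epsilon'$ is uniform and independent of $(c^0,z)$, and
$$\mathbb E\Big[\sum_k|c_k||\epsilon_k-\epsilon'_k|\;\Big|\;c^0,z\Big]\le\|c\|\sqrt{2K}.$$
Since $\epsilon$ is independent of $c^0$, the expectation $\mathbb EK$ is the conditional mutual information of $\epsilon$ and $z$ given $c^0$. This is at most $\mathrm H(z)\le2d$. Cauchy–Schwarz proves (b). ∎

**Lemma 10.** *If $h$ has an $(M,Q)$-expansion, then $\mathsf I^\flat(h)\le5(M+Q)$.*

*Proof.* By subadditivity and scaling, it suffices to treat one term
$$h(x)=\mathbb E[A\tilde x_s\,a(x)\mid\Theta],\qquad\|A\|\le1,\quad|a|\le1,$$
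and a probe with $m_2(\xi)\le1$. Take $(A,a)$ conditionally independent of $\xi$ given $\Theta$. By Lemma 7(b), it suffices to bound $\mathsf w^\flat(F)$ for $F(x)=\langle A^{\mathrm T}\xi,\tilde x_s\rangle\,a(x)$.

Fix a test $(d,y,c^0,\epsilon)$ that is flat relative to $(\Theta,\xi,A,a)$. Let $v$ be the projection of $A^{\mathrm T}\xi$ onto the span of the $\tilde y_{k,s}$. This span has dimension at most $d+1$, and conditional independence gives
$$\mathbb E\|v\|^2\le d+1,\qquad\mathbb E\big[\langle v,\tilde y_{k,s}\rangle^2\mid\Theta,A,a\big]\le2.$$
Round $v$ to $z$ as in Lemma 9, and put $c_k=c^0_k\langle z,\tilde y_{k,s}\rangle$. By flatness and Lemma 9(a),
$$\mathbb E[c_k^2\mid\Theta,A,a]\le\tfrac52\,\bar c_k^2.$$
With $\epsilon'$ from Lemma 9(b), the pair $(c/\sqrt{5/2},\epsilon')$ therefore gives a flat test for $a$. Since $|a|\le1$,
$$\mathbb E\sum_k\epsilon_kc^0_kF(y_k)=\mathbb E\sum_k\epsilon_kc_ka(y_k)\le\sqrt{5/2}\,\Big(\sqrt d\,\mathsf w^\flat(a)+2\sqrt{d+1}\Big).$$
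The right side is at most $5\sqrt d\,(1+\mathsf w^\flat(a))$. ∎

# D Proof of Theorem 2 – Exact Model

## D.1 Rules for Representations

This subsection applies to both ordinary and flat representations.

Adding functions adds their pairs $(M,Q)$. Multiplying by a matrix determined by $\Theta$, of norm at most $\omega$, multiplies the pair by $\omega$. If $G$ and $G'$ have pairs $(M,Q)$ and $(M',Q')$, then $GG'$ has the pair
$$\big(MM',\;2MQ'+2M'Q\big).\tag{7}$$
To see this, take the two representations conditionally independent given $\Theta$, multiply them term by term, and apply Lemma 7(d). The same rule holds for a flat representation multiplied by an expansion.

**Lemma 11.** *Let $h$ be determined by $\Theta$, with $\|h\|\le R$, and let $\psi\in C^3(\mathbb R)$. Then $\operatorname{diag}(\psi(h))$ has a $(C_{\psi,R},\,C_{\psi,R}\,\mathsf I(h))$-representation.*

*Proof.* Put $\psi_0=\psi-\psi(0)$. Take a fresh uniform sign vector $\chi$, and define
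$$a=\operatorname{Im}\prod_i\big(1+\mathrm i\chi_i\psi_0(h_i)\big).$$
Expanding the product gives $\mathbb E[\chi_ia\mid\Theta]=\psi_0(h_i)$. Hence
$$\operatorname{diag}(\psi(h))=\psi(0)I+\mathbb E[\operatorname{diag}(\chi)\,a\mid\Theta].$$

Put $\rho(z)=\arctan\psi_0(z)-\psi'(0)z$. In polar form, $a=e^F\sin G$, where
$$F=\tfrac12\sum_i\log\big(1+\psi_0(h_i)^2\big),\qquad G=\psi'(0)\langle\chi,h\rangle+\sum_i\chi_i\rho(h_i).$$
Since $\psi_0$ is Lipschitz on $[-R,R]$, both $F$ and $a$ are bounded in terms of $\psi$ and $R$.

Lemma 8 with $p=1$ applies to $F$, and to the sums of $\rho(h_i)$ over $\{\chi_i=1\}$ and $\{\chi_i=-1\}$. Also $[\chi]\le2$. Thus $\mathsf w(F)+\mathsf w(G)\le C_{\psi,R}\,\mathsf I(h)$.

Apply Lemma 7(c) to $\sin G$, and Lemma 7(d) to the bounded pair $(F,\sin G)$. After enlarging the constant, $\mathsf w(a)\le C_{\psi,R}\,\mathsf I(h)$. Rescaling $a$ completes the proof. ∎

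## D.2 Plain Networks

By Theorem 1, every node $g$ of the block $B^{[j]}$ satisfies $\mathsf I(g)\le C(1+\mathsf I(h^{[j-1]}))$. Equations (1) and (2) then give
$$1+\mathsf I(h^{[j]})\le(1+C\delta_j)\big(1+\mathsf I(h^{[j-1]})\big).$$
Hence every node of the network has $\mathsf I(g)\le Ce^{CT}$.

Let $K^{[j]}(x)$ be the Jacobian of $B^{[j]}$ at $h^{[j-1]}(x)$. It is a sum of at most $2^E$ products, each with at most $E$ factors. Each factor is a weight matrix or a matrix $\operatorname{diag}(\sigma'(g))$, and $\sigma'\in C^3$. By Lemma 11 and (7), $K^{[j]}$ has a $(C,Ce^{CT})$-representation.

The Jacobian $G^{[j]}$ of $x\mapsto h^{[j]}(x)$ satisfies
$$G^{[0]}=I,\qquad G^{[j]}=U^{[j]}G^{[j-1]}+\delta_jK^{[j]}G^{[j-1]}.$$
It therefore has a representation with $(M_0,Q_0)=(1,0)$ and
$$M_j\le(1+C\delta_j)M_{j-1},\qquad Q_j\le(1+C\delta_j)Q_{j-1}+C\delta_je^{CT}M_{j-1}.$$
Iterating gives $M_D+Q_D\le Ce^{CT}$. Multiplying by $u^{\mathrm T}$ and transposing proves (a).

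## D.3 Attention and Normalization

Say that a node has an $(M,Q)$-expansion if each of its tokens does. The input has a $(1,0)$-expansion.

We claim that if the parents of a node have $(M,Q)$-expansions with $M\ge1$, then the node has an expansion with pair
$$\big(CM,\;CM(M+Q)\big).\tag{8}$$
By Lemma 10, each parent token has $\mathsf I^\flat\le5(M+Q)$. We check each kind of node.

**Affine and sum nodes.** Use the linear rules of D.1 and the identity $b_s=[\,0\;\;b_s\,]\tilde x_s$.

**Activation nodes.** The function $\psi(z)=\int_0^1\sigma'(tz)\,dt$ is in $C^3$, and $\sigma(h_s)=\operatorname{diag}(\psi(h_s))h_s$. Apply the flat version of Lemma 11, and then (7).

**Normalization nodes.** Lemma 8, with $\rho(z)=z^2$ and $p=1$, gives $\mathsf w^\flat(\|h_s\|^2)\le C(M+Q)$. By Lemma 7(c), the bounded scalar $(\eta+\|h_s\|^2)^{-1/2}$ satisfies a bound of the same form. This scalar times the identity has a flat $(C,C(M+Q))$-representation. Apply (7).

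**Attention nodes.** Polarization and Lemma 8 give $\mathsf w^\flat(\langle h_s,h'_{s'}\rangle)\le C(M+Q)$. Put $e_{ss'}=e^{\langle h_s,h'_{s'}\rangle}$. These functions and their convex combinations take values in $[1/C,C]$ and have $\mathsf w^\flat\le C(M+Q)$. By Lemma 7(d), the same holds for
$$\vartheta_{ss'}=e_{ss'}\Big/\sum_{s''}\pi_{ss''}e_{ss''}.$$
By (7), each $\vartheta_{ss'}h''_{s'}$ has an expansion with pair (8). The output $\sum_{s'}\pi_{ss'}\vartheta_{ss'}h''_{s'}$ is a convex combination of these, so it has the same pair, whatever the value of $S$.

This proves the claim. Applying it at most $E$ times shows that a block maps an $(M,Q)$-expansion to an $(M',Q')$-expansion with
$$M'\le CM,\qquad M'+Q'\le CM^E(M+Q).$$
The layers of (1) therefore have expansions with
$$M_j\le(1+C\delta_j)M_{j-1},\qquad M_j+Q_j\le\big(1+C\delta_jM_{j-1}^E\big)(M_{j-1}+Q_{j-1}).$$
The first recursion gives $M_j\le e^{CT}$. The second then gives $M_D+Q_D\le\exp(Ce^{CT})$, which proves (b). ∎

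# E Proofs of Theorems 3 and 4 – Rademacher Complexity

Fix a sample $x_1,\dots,x_N$. It suffices to bound $\mathbb E\sum_k\epsilon_kf(x_k;\Theta)$ for an arbitrary choice $\Theta=\Theta(\epsilon)\in\mathbb W$. Such a parameter takes finitely many values, so Theorem 2 applies.

## E.1 Proof of Theorem 3

By Theorem 2(a),
$$\nabla f(y)=\sum_\alpha M_\alpha\,\mathbb E[V_\alpha\,a_\alpha(y)\mid\Theta],\qquad\|V_\alpha\|\le1,\quad|a_\alpha|\le1,$$
with $\sum_\alpha M_\alpha(1+\mathsf w(a_\alpha))\le Ce^{CT}$. Take these variables conditionally independent of $\epsilon$ given $\Theta$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_kx_kx_k^{\mathrm T}$, extended by zeros. For $m\ge0$, let $P_m$ project onto the eigenvectors with indices in $[2^m,2^{m+1})$, and put $\mu_m=\lambda_{2^m}$. Since the eigenvalues decrease,
$$\sum_m2^m\mu_m\le2\sum_i\lambda_i\le2N.\tag{9}$$

For $t\in[0,1]$, define
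$$y_{km}(t)=(P_0+\dots+P_{m-1}+tP_m)x_k\in\mathbb X.$$
For fixed $m$ and $t$, these points span a space of dimension at most $2^{m+1}$. Integrating the gradient along the successive segments gives
$$f(x_k)-f(0)=\int_0^1\sum_m\big\langle\nabla f(y_{km}(t)),P_mx_k\big\rangle\,dt.\tag{10}$$

Fix $t$ and one term $(V,a)$ of the representation. We bound
$$X_m=\mathbb E\sum_k\epsilon_k\langle P_mV,x_k\rangle\,a(y_{km}(t)).$$
Put $\beta_m^2=\mathbb E\|P_mV\|^2$, so that $\sum_m\beta_m^2\le1$. If $\beta_m=0$, then $X_m=0$.

Otherwise, apply Lemma 9 to $v=2^{m/2}P_mV/\beta_m$ in the range of $P_m$, with $d=2^m$ and $c^0$ constant. Set $c_k=2^{-m/2}\beta_m\langle z,x_k\rangle$. Then
$$X_m=\mathbb E\sum_k\epsilon_kc_k\,a(y_{km}(t)),\qquad\mathbb E\|c\|^2\le2^{-m}\beta_m^2\,\mu_m\,\mathbb E\|z\|^2\le\tfrac54\,\beta_m^2\mu_m.$$
Replace $\epsilon$ by the vector $\epsilon'$ of Lemma 9(b), and apply the definition of $\mathsf w(a)$ in dimension $2^{m+1}$. This gives
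$$X_m\le\big(2+\sqrt2\,\mathsf w(a)\big)\sqrt{5/4}\;\beta_m\sqrt{2^m\mu_m}.$$
By Cauchy–Schwarz and (9),
$$\sum_mX_m\le4\big(1+\mathsf w(a)\big)\sqrt N.$$

Sum over $\alpha$ with weights $M_\alpha$, and integrate over $t$ in (10). We obtain
$$\mathbb E\sum_k\epsilon_k\big(f(x_k)-f(0)\big)\le Ce^{CT}\sqrt N.$$
Finally, $|f(0)|\le r$ gives $\mathbb E\big[f(0)\sum_k\epsilon_k\big]\le r\sqrt N$. Dividing by $N$ proves the theorem. ∎

## E.2 Proof of Theorem 4

The output vector $u$ is a probe with $[u]\le1$. The sample, together with $d=n$, the weights $c_k=N^{-1/2}$ and the signs $\epsilon$, is a flat test. By Lemma 10 and Theorem 2(b),
$$\mathbb E\sum_k\epsilon_kf(x_k;\Theta)\le\sqrt{nN}\;\mathsf I^\flat(h_S^{[D]})\le\exp(Ce^{CT})\sqrt{nN}.\qquad∎$$

# F Bounds for Standard Network Topologies

## F.1 Neural ODEs (Corollary 5)

Fix a sample, and choose one ODE in the class for each of the $2^N$ sign vectors. Each vector field is piecewise continuous in time and Lipschitz on bounded sets. The Euler schemes with step $T/D$ therefore converge uniformly on $\mathbb X$.

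For large $D$, all of these finitely many schemes stay in the ball of radius $r+1$. They are networks (1) with a common architecture, in which $U$ is a first layer of step size zero. Apply Theorem 3 and let $D\to\infty$. ∎

## F.2 Residual Networks (Proposition 6(a))

Take $x_k=e_k$ and $w=N^{-1/2}\sum_k\epsilon_ke_k$. The first layer uses $U^{[1]}=w^{\mathrm T}$ and the block $x\mapsto\tanh(2w^{\mathrm T}x)-w^{\mathrm T}x$. Later layers use $U^{[j]}=1$ and the block $z\mapsto\tanh(2z)-z$. Take $u=1$.

Starting from $z=w^{\mathrm T}x$, layer $j$ applies the map
$$z\mapsto(1-\delta_j)z+\delta_j\tanh(2z).$$
This map is odd and increasing, and it preserves $[-1,1]$. On $[0,1/2]$ we have $\tanh(2z)\ge3z/2$, and $1+\delta_j/2\ge e^{\delta_j/3}$. The map therefore sends each $z\ge0$ to at least $\min\{1/2,\,e^{\delta_j/3}z\}$. It follows that $\epsilon_kf(x_k)\ge\min\{1/2,\,e^{T/3}/\sqrt N\}$ for every $k$. ∎

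## F.3 Attention (Proposition 6(b))

We may assume $n\ge2$. Put $m=\min\{n-1,N\}$, and consider the two-token inputs
$$x^{(i)}=\big(0,\;(e_i+e_n)/\sqrt2\big),\qquad1\le i\le m.$$
Use the inputs themselves as keys and values, a uniform mask, $U^{[1]}=0$ and $u=e_n$. For $\chi\in\{\pm1\}^m$, take the query matrix $\operatorname{diag}(\chi_1,\dots,\chi_m,0,\dots,0)$. The two logits at the last token are $0$ and $\chi_i/2$, so
$$f(x^{(i)})=\frac{1+\chi_i\tanh(1/4)}{2\sqrt2}.$$

Form a sample from these inputs in which each occurs at least $\lfloor N/m\rfloor\ge N/(2m)$ times. Let $\chi_i$ be the sign of the sum of the $\epsilon_k$ at the copies of $x^{(i)}$. By Khintchine's inequality, each such sum has expected absolute value at least $\frac12\sqrt{N/m}$. Hence
$$\mathcal R_N(\mathcal F)\ge\frac{\tanh(1/4)}{4\sqrt2}\sqrt{\frac mN}\ge\frac1{25}\sqrt{\frac mN}.\qquad∎$$
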